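\documentclass[11pt]{amsart}
\usepackage{a4wide,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Fluct}{\mathrm{Fluct}}
\newcommand{\Pot}{\mathrm{Pot}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[Regularity needed for order one fluctuations]{On the regularity needed for order one fluctuations of a two-dimensional Coulomb gas}
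\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Peilen's order one bound on linear statistics of a two-dimensional Coulomb gas concerns $C^{2,\alpha}$ confinement potentials and $C^{1,1}$ test functions with H\"older Laplacian, and he suggested that $C^1$ test functions might suffice. We show that, under his assumptions on the potential, no class $C^{1,\gamma}$ with $\gamma<1$ does. For every $\beta>0$ and $\alpha+\gamma<1$, we construct a uniformly convex $C^{2,\alpha}$ potential and a $C^{1,\gamma}$ test function whose statistic, centered by the equilibrium measure, is at least of order $N^{(1-\alpha-\gamma)/2}$ along a subsequence.

If $\beta$ is large and the assumptions are relaxed at a single point, no other centering helps. For a $C^{1,1}$ potential with Laplacian bounded below, we obtain fluctuations of both signs and of size $N^{(1-\gamma)/2-o(1)}$ along a subsequence, and we prove a matching upper bound. Tightness also fails for a $C^\infty$ potential whose Laplacian vanishes only at the origin. These two examples rest on a Peierls argument for the continuum gas.
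\end{abstract}
\maketitle

\section{Introduction}

\subsection{The Model}
We identify $\R^2$ with $\mathbb C$ and set $\g(x)=-\log|x|$. The Coulomb gas at a fixed inverse temperature $\beta>0$ is the probability measure $\PP=\PP^V_{N,\beta}$ on configurations $X=(x_1,\dots,x_N)$ whose density is proportional to $e^{-\beta\HH(X)}$, where
\[
\HH(X)=\frac12\sum_{i\ne j}\g(x_i-x_j)+N\sum_{i=1}^NV(x_i).
\]
We also write $X$ for the measure $\sum_i\delta_{x_i}$.

All our potentials belong to the class $\V$ of functions $V=\frac12|x|^2+\phi$ such that $\phi\in C^{1,1}$ has compact support in the open unit disk $\D$ and $\Delta V\ge0$. Since $\g*\Delta\phi=-2\pi\phi$, the equilibrium measure and the effective potential $\zeta=\g*\mu_V+V-c_V$ are explicit:
\[
d\mu_V=\frac{\Delta V}{2\pi}\mathbf 1_{\D}\,dx,\qquad
\zeta(x)=\Big(\frac{|x|^2-1}{2}-\log|x|\Big)\mathbf 1_{|x|\ge1}.
\]
Up to an additive constant, $\HH=F_N+N\sum_i\zeta(x_i)$, where
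\[
F_N=\frac12\iint_{x\ne y}\g(x-y)\,d(X-N\mu_V)(x)\,d(X-N\mu_V)(y).
\]
As in \cite{P24}, we write
\[
\Fluct_N(\xi)=\int\xi\,d(X-N\mu_V),\qquad \Pot_N=-\g*(X-N\mu_V).
\]

\subsection{Main Results}
Peilen \cite{P24} extends the law of large numbers of \cite{LLZ24} for the maximum of $\Pot_N$ to general $V$. His main tool, \cite[Proposition 1]{P24}, states that $\Fluct_N(\xi)$ is of order one if the droplet is connected and $V$ satisfies assumptions (A1)--(A3), recalled in \S\ref{s:ass}. The test function must be $C^{1,1}$, with at most logarithmic growth and with $\Delta\xi$ H\"older continuous on the droplet. He asks whether this regularity can be lowered, and notes that the theorem of Rider and Vir\'ag \cite{RV07} points to $C^1$. Our first result rules this out at every temperature, including for random normal matrices.

\begin{theo}\label{t1}
Let $\beta>0$ and $\alpha\in(0,1)$. There exist a uniformly convex $V\in\V\cap C^{2,\alpha}$, satisfying \textup{(A1)--(A3)}, and integers $N_k\to\infty$ with the following property. For every $\gamma\in(0,1-\alpha)$ there are $\xi\in C_c^{1,\gamma}(\D)$ and $c>0$ such that
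\[
\PP\Big(\Fluct_{N_k}(\xi)\ge c\,N_k^{(1-\alpha-\gamma)/2}\Big)\longrightarrow1 .
\]
\end{theo}

One might hope to repair this by centering at the expectation, or at the thermal equilibrium measure. Our main result shows that at low temperature every centering fails, once the assumptions are relaxed at one point.

\begin{theo}\label{t2}
There exist $\beta_0<\infty$ and a potential $V\in\V$ of each of the following kinds:
\begin{enumerate}
\item[(i)] $V$ is $C^{1,1}$, and away from the origin it is smooth with $\inf\Delta V>0$;
\item[(ii)] $V$ is $C^\infty$, and $\Delta V>0$ away from the origin.
\end{enumerate}
Each comes with integers $N_k\to\infty$ for which the following holds. For every $\gamma\in(0,1)$ there are $\xi\in C_c^{1,\gamma}(\D)$ and numbers $b_k$ such that, for every $\beta\ge\beta_0$ and all large $k$,
\begin{equation}\label{twosided}
\PP\big(\Fluct_{N_k}(\xi)\ge b_k\big)=\PP\big(\Fluct_{N_k}(\xi)\le-b_k\big)\ge\frac13 .
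\end{equation}
In case \textup{(i)}, $b_k=N_k^{(1-\gamma)/2}/\log N_k$. In case \textup{(ii)}, $b_k$ grows faster than every power of $\log N_k$.
\end{theo}

In both theorems $V$, $\xi$ and $\beta$ are independent of $N$. The exponent in case (i) is the largest possible, because of the following upper bound.

\begin{propo}\label{upper}
Let $V\in\V$ and $\beta>0$. There is $C=C(V,\beta)$ such that for $N\ge2$, with probability at least $1-C/N$,
\[
|\Fluct_N(\xi)|\le C\|\xi\|_{C^{1,\gamma}}\,N^{(1-\gamma)/2}(\log N)^{(1+\gamma)/2}
\]
for all $\gamma\in(0,1]$ and all $\xi\in C_c^{1,\gamma}(\D)$.
\end{propo}

Letting $\alpha\downarrow0$ in Theorem \ref{t1} shows that, for every $\beta>0$, the exponent $(1-\gamma)/2$ cannot be lowered on the class $\V$. Theorem \ref{t2} shows that for $\beta\ge\beta_0$ this remains true after any recentering.

\subsection{Assumptions}\label{s:ass}
The assumptions of \cite{P24} are as follows.
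\begin{enumerate}
\item[(A1)] $V\in C^{2,\alpha}$ for some $\alpha>0$, and $\liminf_{|x|\to\infty}V(x)/\log|x|>1$.
\item[(A2)] $\Delta V$ has a positive lower bound on the set $\{\zeta=0\}$.
\item[(A3)] The boundary of the droplet $\operatorname{supp}\mu_V$ consists of finitely many $C^{2,\alpha}$ curves and has no singular free boundary point.
\end{enumerate}
In all our examples the droplet and the set $\{\zeta=0\}$ both equal $\overline\D$, and $V$ is quadratic near $\partial\D$. So (A3) always holds. The potential of Theorem \ref{t2}(i) violates (A1) only at the origin, and that of Theorem \ref{t2}(ii) violates (A2) only at the origin.

Some restriction on $\beta$ is necessary in Theorem \ref{t2}, as a standard computation shows. At $\beta=2$ the gas is determinantal, with kernel $\Pi$ the projection onto polynomials of degree less than $N$ multiplied by $e^{-NV}$. If $\pi_{N-1}$ is the last orthonormal polynomial, then
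\begin{align*}
\operatorname{Var}\Fluct_N(\xi)&=\frac12\iint|\xi(z)-\xi(w)|^2|\Pi(z,w)|^2
\le \|\nabla\xi\|_\infty^2\,\|(1-\Pi)z\Pi\|_{\mathrm{HS}}^2\\
&\le\|\nabla\xi\|_\infty^2\int|z\,\pi_{N-1}|^2e^{-2NV}.
\end{align*}
This is bounded for every $V\in\V$, because the probability density $|\pi_{N-1}|^2e^{-2NV}$ is at most $CNe^{-2N\zeta}$. Thus the statistics of Theorem \ref{t2} have bounded variance at $\beta=2$.

We prove no lower bound for smooth potentials satisfying (A2), such as the quadratic one. We also do not claim that the exponent in Theorem \ref{t1} is sharp for fixed $\alpha$. The constant $\beta_0$ is not explicit.

\subsection{Connection with Literature}
At $\beta=2$, a central limit theorem holds for $C^1$ statistics of the Ginibre ensemble \cite{RV07}. Berman \cite{Ber08} proved one for $C^{1,1}$ potentials and Lipschitz test functions supported in the part of the bulk where $\Delta V$ is continuous and positive. Chafa\"i \cite{Cha26} recently obtained the optimal Poincar\'e inequality for symmetric observables of the Ginibre ensemble.

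For general $\beta$, the order one bounds and central limit theorems of \cite{LS18,BBNY19,S23} require smoother test functions than \cite{P24}. The lower bounds of \cite{PG23} concern the distance from the empirical measure to equilibrium, so the test function there may depend on the configuration. For circular $\beta$-ensembles, Lambert \cite{Lam21} observed that the regularity which suffices at $\beta=2$ does not suffice at $\beta=4$. See \cite{Zha26} for recent positive results on the line.

The mechanism behind Theorem \ref{t2} is antiferromagnetic order. Ordering of this kind was proved for Coulomb lattice gases by reflection positivity in \cite{FILS80}, and translation symmetry is known to break for jellium on a strip \cite{AJJ10}. We need a statement about a piece of a continuum gas with arbitrary surroundings, so we use contours instead.

Several ideas are borrowed. The removal of a contour by a shift is due to Dobrushin \cite{Dob68}. Separating particles by superharmonicity goes back to Lieb (see \cite{RNS15}). The first step of Lemma \ref{apriori} is a form of Ameur's estimate for weighted Lagrange polynomials \cite{Ame18}. The averaging in Proposition \ref{unstable} is modeled on Thoma's isotropic averaging \cite{Tho24}.

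\subsection{Proof Structure and Outline of Paper}
Section \ref{s:main} begins with two a priori estimates and the proof of Proposition \ref{upper}. Theorem \ref{t1} comes from perturbing $V$ with random signs slightly below the interparticle distance. The equilibrium measure follows such a perturbation exactly, and the particles cannot. We then reduce Theorem \ref{t2} to Proposition \ref{order}, which gives long-range order in a background made of small cells, each with two preferred states.

Section \ref{s:tech} proves Proposition \ref{order}. The difficulty is that cells may be charged, and charges interact far more strongly than the two-state variables do. We show that away from rare unstable cells, charged cells are so isolated that they affect only a small part of any long contour.

\section{Proof of the Main Theorems}\label{s:main}

\subsection{A Priori Estimates}
Let $\chi$ be a smooth radial probability density which is positive exactly on $\D$, and let $\chi_r=r^{-2}\chi(\cdot/r)$. Write $\langle f,f'\rangle=\int(\g*f)f'$ and $\|f\|^2=\langle f,f\rangle$. If $f$ is bounded and compactly supported with zero integral, then
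\begin{equation}\label{thomson}
\|f\|^2=\frac1{2\pi}\int|\nabla\g*f|^2\le2\pi\int|P|^2\qquad\text{whenever }\dv P=f.
\end{equation}
The function $w_r=\g-\g*\chi_r*\chi_r$ is positive on $B(0,2r)$ and vanishes elsewhere. With $\nu=N\mu_V$, expanding the square gives Onsager's smearing identity
\begin{multline}\label{smear}
F_N=\frac12\|\chi_r*(X-\nu)\|^2+\frac12\sum_{i\ne j}w_r(x_i-x_j)-\sum_i(w_r*\nu)(x_i)\\
+\frac12\int (w_r*\nu)\,d\nu-\frac N2(\g*\chi_r*\chi_r)(0).
\end{multline}
We set $U=-\Pot_N$. For a particle $x$ we set $U_x=U-\g(\cdot-x)$.

\begin{lem}\label{apriori}
Let $V\in\V$, $\beta>0$ and $N\ge2$. With probability at least $1-C/N$, the mean of $|U|$ over every disk of radius at least $1/N$ is at most $C\log N$. Here $C=C(V,\beta)$.
\end{lem}

\begin{proof}
The function $U$ is superharmonic outside $\overline\D$ and harmonic at infinity, where it vanishes. Hence $u_*:=\inf U=\min_{\overline\D}U\le0$.

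Given the other particles, $x_i$ has density proportional to $e^{-\beta(U_{x_i}+N\zeta)}$, where $U_{x_i}$ depends only on the other particles. We have $\Delta(U_{x_i}+N\zeta)\le CN$. By Jensen's inequality on a disk of radius $N^{-1/2}$, the normalizing constant is therefore at least $cN^{-1}\exp(-\beta\min_{\overline\D}U_{x_i})$. It follows that, with probability at least $1-C/N$, every particle $x$ satisfies
\[
U_x(x)+N\zeta(x)\le\min_{\overline\D}U_x+\tfrac3\beta\log\big(N(1+|x|)\big).
\]
Since $\min_{\overline\D}U_x\le u_*+\log(1+|x|)$, this gives $U_x(x)\le u_*+C\log N$.

Now $e^{-U_x}$ is the modulus of a polynomial times $e^{N\g*\mu_V}$, and $N\g*\mu_V$ varies by $O(1)$ on $B(x,1/N)$. On the boundary of this disk, $U_x\ge u_*-\log N$. So the modulus of the polynomial there is at most $N^C$ times its modulus at $x$. By the Schwarz lemma, $U_x\le u_*+C\log N$ on $B(x,N^{-A})$ for a large constant $A\ge2$.

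Outside the union of these $N$ small disks, $U$ is subharmonic, including at infinity. Thus $U\le u_*+C\log N$ there. Evaluating at infinity gives $u_*\ge-C\log N$. Finally, the integral of $|U|$ over the small disks is at most $CN^{1-2A}\log N$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Suppose $\|\xi\|_{C^{1,\gamma}}=1$ and let $\xi_r=\xi*\chi_r$ with $r\le1$. Then $|\xi-\xi_r|\le Cr^{1+\gamma}$ and $|\Delta\xi_r|\le Cr^{\gamma-1}$. Also $\Fluct_N(\xi_r)=-\frac1{2\pi}\int U\Delta\xi_r$. On the event of Lemma \ref{apriori},
\[
|\Fluct_N(\xi)|\le CNr^{1+\gamma}+Cr^{\gamma-1}\log N.
\]
Take $r^2=N^{-1}\log N$.
\end{proof}

The next estimate is of a standard type. We prove it because we need uniformity in $V$.

\begin{lem}\label{pairs}
Let $P_N$ be the number of pairs $(i,j)$, including those with $i=j$, such that $|x_i-x_j|\le N^{-1/2}$. There are $c,C>0$, depending only on $\beta$, such that $\E e^{cP_N}\le e^{CN}$ for all $V\in\V$ with $\Delta V\le3$.
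\end{lem}

\begin{proof}
Taking $r=N^{-1/2}$ in \eqref{smear} gives $F_N\ge-\frac N4\log N+c'P_N-CN$. Hence
\[
\int e^{\beta c'P_N}e^{-\beta(F_N+N\sum\zeta(x_i))}\,dX\le N^{\beta N/4}e^{CN}.
\]
It remains to bound the partition function from below. Cut a Hilbert curve filling $[-1,1]^2$ into $N$ arcs of equal $\mu_V$-mass. Since the curve is $\frac12$-H\"older, this partitions $\D$, up to null sets, into sets $A_i$ with $\mu_V(A_i)=1/N$ and $\sum(\diam A_i)^2\le C$. If the $x_i$ are independent with laws $\nu_i=N\mu_V|_{A_i}$, the mean of $F_N$ is
\[
-\frac12\sum_i\langle\nu_i,\nu_i\rangle\le\frac12\sum_i\log\diam A_i\le\frac N4\log\frac CN .
\]
The densities of the $\nu_i$ are at most $N$. By Jensen's inequality, the partition function is at least $N!\,N^{-N}(N/C)^{\beta N/4}\ge N^{\beta N/4}e^{-C'N}$.
\end{proof}

We will use twice the following elementary fact about lacunary series. If $h_{k+1}\le h_k/2$ and $\|W_k\|_{C^j}\le C_jh_k^{-j}$ for all $j$, then
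\begin{equation}\label{lacunary}
\sum_kh_k^{n+\gamma}W_k\in C^{n,\gamma}\qquad\text{for integers }n\ge0\text{ and }\gamma\in(0,1).
\end{equation}

\subsection{Proof of Theorem \ref{t1}}
\emph{One perturbation.} Let $V\in\V$ satisfy $1\le\Delta V\le3$. Fix a nonzero $\psi\in C_c^\infty(B(0,1/2))$ with $0\le\psi\le1$. Set $h=1/(M\sqrt N)$, where $M=M(\beta)\ge1$ is chosen below and $N$ is large. For $j\in\Z^2$ with $|hj|\le1/2$, let $\psi_j=\psi(\cdot/h-j)$. Given signs $\varepsilon_j$, put
\[
W=\sum_j\varepsilon_j\psi_j,\qquad V'=V+h^{2+\alpha}W,\qquad t=Nh^{2+\alpha}=h^\alpha/M^2 .
\]
Let $Y_j=\int\psi_j\,d(X-N\mu_V)$ and $Y=\sum_j\varepsilon_jY_j$. The supports of the $\psi_j$ are disjoint and have diameter at most $N^{-1/2}$, so $\sum Y_j^2\le2P_N+CN\le CP_N$.

Set $f(t)=\log\E^Ve^{-\beta tY}$, and let $\E_\varepsilon$ denote the average over independent uniform signs. Jensen's inequality gives $\E_\varepsilon f(t)\ge0$. Together with Lemma \ref{pairs} and H\"older's inequality, it also gives
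\[
\E_\varepsilon f(2t)\le\log\E^V\exp\Big(2\beta^2t^2\sum_jY_j^2\Big)\le C_1t^2N
\]
for small $t$, where $C_1=C_1(\beta)$. We may therefore fix signs for which
\[
\log\E^{V'}e^{-\beta tY}=f(2t)-f(t)\le C_1t^2N .
\]
On the other hand, $N\mu_{V'}=N\mu_V+\frac t{2\pi}\Delta W$. So, for an absolute $c_1>0$,
\[
\int W\,d(X-N\mu_{V'})=Y+\frac t{2\pi}\int|\nabla W|^2\ge Y+2c_1tM^2N .
\]
Choose $M$ with $\beta c_1M^2\ge C_1+1$. Markov's inequality yields
\begin{equation}\label{onestep}
\PP^{V'}\Big(\int W\,d(X-N\mu_{V'})\le c_1Nh^\alpha\Big)\le e^{-t^2N},
\end{equation}
and $t^2N$ is a constant multiple of $N^{1-\alpha}$.

\emph{Iteration.} Start from $V_0=\frac12|x|^2$, with $N_1$ large and $N_{k+1}\ge e^{1/h_k}$. Apply the construction to $V_{k-1}$ and $N_k$ to obtain $V_k=V_{k-1}+h_k^{2+\alpha}W_k$. Since $\sum h_k^\alpha$ is small, all the Hessians stay within $1/2$ of the identity. By \eqref{lacunary},
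\[
V=\lim_kV_k\in C^{2,\alpha},\qquad \xi=\sum_kh_k^{1+\gamma}W_k\in C_c^{1,\gamma}(\D).
\]
Take $N=N_k$. Then $\|V-V_k\|_\infty$ is smaller than every power of $1/N$. Replacing $V_k$ by $V$ therefore changes the Gibbs density by a factor $1+o(1)$. It changes $N\int W_k\,d\mu_{V_k}$ by $\frac N{2\pi}\int(V-V_k)\Delta W_k=o(1)$.

By \eqref{onestep}, the $k$-th term of $\xi$ contributes at least $cN^{(1-\alpha-\gamma)/2}$ to $\Fluct_N(\xi)$, with probability tending to one. The later terms contribute $o(1)$. The sum of the earlier terms has $C^{1,1}$ norm at most $C/h_{k-1}\le C\log N$. By Proposition \ref{upper}, it contributes $O(\log^2N)$ with probability tending to one. \qed

\subsection{An Ordered Substrate}
Let $m$ and $L$ be even integers, let $d>0$ be small, and set $\rho=d/(10m)$. Identify $p\in\Z^2$ with the half-open unit square $Q_p$ centered at $p$, which we call a \emph{cell}. Let $\Lambda=\{1,\dots,L\}^2$, with center $c_\Lambda$. Each cell carries $2m$ \emph{sites}
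\[
z_{p,j}=p+d\,e^{i\theta_p+i\pi j/m},\quad j\in\Z/2m\Z,\qquad
\theta_p=\begin{cases}0,&p\in\Lambda,\\ \pi/(2m),&p\notin\Lambda.\end{cases}
\]
Let $S$ be the set of all sites. Distinct sites are at least $20\rho$ apart. For $0<a<\rho$, the \emph{substrate} is the density
\[
\nu_a=am+\frac{1-a}2\sum_{z\in S}\chi_a(\cdot-z).
\]
It has mass $m$ per cell. The $m$ particles of a typical cell will sit either at its even sites or at its odd sites. The rotation outside $\Lambda$ will act as a free boundary condition for this choice.

We say that a gas with $V\in\V$ \emph{contains the substrate} if, after a translation and a dilation of the plane, $N\mu_V$ becomes a measure $\nu$ with density $\nu_a$ on $B(c_\Lambda,3L)$. In these coordinates $U=\g*(X-\nu)$, and we consider the event
\[
\G=\Big\{\int_{B(y,1)}|U|\le\sqrt L\ \text{ for all }y\in\R^2\Big\}.
\]
Fix a smooth radial $\varphi$ with $\mathbf 1_{B(0,\rho)}\le\varphi\le\mathbf 1_{B(0,2\rho)}$, and let
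\begin{equation}\label{W}
W=\sum_{p\in\Lambda}(-1)^{p_1+p_2}\sum_j(-1)^j\varphi(\cdot-z_{p,j}).
\end{equation}
Note that $\int W\nu_a=0$. Under reflection in the horizontal line through $c_\Lambda$, the density $\nu_a$ is even. Since $L$ is even, $W$ is odd.

\begin{prop}\label{order}
There exist $m,d,a,L_0$ and $\beta_0$ such that, for all even $L\ge L_0$ and all $\beta\ge\beta_0$, every gas containing the substrate satisfies
\[
\PP\Big(\G\cap\Big\{\Big|\sum_iW(x_i)\Big|<\frac{mL^2}2\Big\}\Big)\le\frac14 .
\]
\end{prop}

\subsection{Proof of Theorem \ref{t2}}
Fix the parameters of Proposition \ref{order}. Constants in this proof may depend on them.

\emph{A compactly supported perturbation.} There is a solution of $\Delta\Psi=2\pi(\nu_a-m)$ on $\R^2$ which is even under the reflection above and is bounded, with each of its derivatives, uniformly in $L$. Indeed, start from the periodic mean zero solution for the pattern $\theta_p\equiv\pi/(2m)$. Then add, for each $p\in\Lambda$, the change of potential caused by rotating the sites of $p$, which is $O(|x-p|^{-2m})$ at infinity.

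Let $\Psi_L=\vartheta\Psi$, where $\vartheta$ is a radial cutoff at scale $L$, equal to $1$ on $B(c_\Lambda,3L)$ and supported in $B(c_\Lambda,4L)$. For large $L$,
\begin{equation}\label{positive}
m+\frac{\Delta\Psi_L}{2\pi}=\vartheta\nu_a+(1-\vartheta)m+O(1/L)\ge\frac{am}2 .
\end{equation}

\emph{The potentials.} We choose lengths $h_k$, densities $\kappa_k$ and integers $N_k$ with
\[
N_k\kappa_kh_k^2=m,\qquad h_{k+1}\le e^{-N_k},\qquad h_1\text{ small}.
\]
In case (i), take $\kappa_k=1/\pi$ and $V_0=\frac12|x|^2$.

In case (ii), take $1/h_k\in\mathbb N$ and $\kappa_k=h_k^k$. Using a radial partition of unity, choose a smooth radial probability density on $\D$ which is positive away from $0$, equals $\kappa_k$ on $\{\frac34\le4^k|x|\le\frac54\}$ for each $k\ge1$, and equals $1/\pi$ for $|x|\ge\frac34$. Smoothness at $0$ is possible because $\kappa_k$ decays faster than exponentially. Let $V_0\in\V$ be the smooth radial potential with this equilibrium density.

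In both cases let $L_k$ be the largest even integer not exceeding $4^{-k-2}/h_k$, and let $W_k$ be \eqref{W} for $L=L_k$. With $S_k(x)=c_\Lambda+(x-4^{-k})/h_k$, define
\[
V=V_0+\sum_{k\ge1}\frac1{N_k}\Psi_{L_k}\circ S_k,\qquad
\xi=\sum_{k\ge1}h_k^{1+\gamma}\,W_k\circ S_k .
\]
The $k$-th terms are supported in the disjoint disks $B(4^{-k},4^{-k-1})$. The derivatives of order $j$ of the $k$-th term of $V$ are at most $C_j\kappa_kh_k^{2-j}$. So $V$ is $C^{1,1}$ and smooth away from $0$ in case (i), and $V$ is $C^\infty$ in case (ii). The lower bounds on $\Delta V$ follow from \eqref{positive}, and $\xi\in C^{1,\gamma}$ by \eqref{lacunary}.

\emph{The fluctuations.} For $N=N_k$, the gas contains the substrate with $L=L_k$, in the coordinates $S_k$. Since $h_k\ge1/N_k$ and $\log N_k=o(\sqrt{L_k})$, Lemma \ref{apriori} gives $\PP(\G)\to1$. By Proposition \ref{order}, with probability at least $\frac34-o(1)$, the contribution of the $k$-th term of $\xi$ to $\Fluct_{N_k}(\xi)$ has absolute value at least
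\[
\tfrac m2L_k^2h_k^{1+\gamma}\ge c\,16^{-k}h_k^{\gamma-1}.
\]
As before, the later terms contribute $o(1)$, and the earlier ones contribute $O(\log^2N_k)$ with probability tending to one.

In case (i) the last display is much larger than $N_k^{(1-\gamma)/2}/\log N_k$. In case (ii) it is much larger than $b_k:=h_k^{(\gamma-1)/2}$, which exceeds every power of $\log N_k$. Finally, $V$ is even and $\xi$ is odd under $x\mapsto\bar x$. So $\Fluct_N(\xi)$ has a symmetric law, and \eqref{twosided} follows. \qed

\section{Main Technical Estimate}\label{s:tech}

We now prove Proposition \ref{order}, working in the rescaled coordinates. The parameters are chosen in the order $m,d,\epsilon,R,a,L_0,\beta_0$, where $\epsilon$ and $R$ are introduced below. Unless stated otherwise, constants depend only on $m$. We write $\ell=\log(1/d)$, and fix an even $m$ so large that
\begin{equation}\label{mlarge}
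\sum_{v\in\Z^2,\ |v|>1}(1+|v_1|+|v_2|)\,|v|^{-2m}\le\frac1{64}.
\end{equation}

Set $\sigma_p=1$ if $Q_p$ contains exactly $m$ particles, one within distance $\rho$ of each even site. Set $\sigma_p=-1$ if the same holds for the odd sites, and $\sigma_p=0$ otherwise. The \emph{spin} of $p$ is $\tau_p=(-1)^{p_1+p_2}\sigma_p$. We split the smeared charge into a spin part $s$ and a remainder $f$:
\[
\omega_p=\frac12\sum_j(-1)^j\chi_\rho(\cdot-z_{p,j}),\qquad s=\sum_p\sigma_p\omega_p,\qquad f=\chi_\rho*(X-\nu)-s,\qquad u=\g*f .
\]

For $|y-p|\ge2d$ we have
\begin{equation}\label{multipole}
\g*\omega_p(y)=\operatorname{Re}\operatorname{artanh}\Big[\Big(\frac{de^{i\theta_p}}{y-p}\Big)^m\Big].
\end{equation}
The moment $\int(y-p)^n\omega_p$ equals $m(de^{i\theta_p})^n$ if $n$ is an odd multiple of $m$, and vanishes otherwise. Hence, for $p\neq p'$,
\[
\langle\omega_p,\omega_{p'}\rangle=m\binom{2m-1}{m}d^{2m}\operatorname{Re}\frac{e^{im(\theta_p+\theta_{p'})}}{(p-p')^{2m}}+O\Big(\frac{d^{4m}}{|p-p'|^{4m}}\Big).
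\]
By symmetry, this coupling has the same value $J$ for all nearest neighbors in $\Lambda$. For small $d$,
\begin{equation}\label{coupling}
J>0,\qquad|\langle\omega_p,\omega_{p'}\rangle|\le2J|p-p'|^{-2m}.
\end{equation}
The coupling vanishes for nearest neighbors $p\in\Lambda$ and $p'\notin\Lambda$. Indeed, $\omega_p$ is even and $\omega_{p'}$ is odd under reflection in the line through $p$ and $p'$.

We use two notions of a good cell $p\in\Lambda$.
\begin{itemize}
\item The cell $p$ is \emph{perfect} if, for every $p'$ with $|p'-p|_\infty\le5$, we have $\sigma_{p'}\ne0$ and $|f|+|\nabla u|\le\epsilon$ on $Q_{p'}$.
\item For an integer $1\le r\le L$, the cell $p$ is \emph{unstable at scale $r$} if $\HH$ can be lowered by more than $ar^2$ by moving at most $m$ particles within $B(p,r)$. It is \emph{stable} if there is no such $r$.
\end{itemize}
We show in turn that unstable cells are rare, that almost all cells near a stable cell are perfect, and that a contour of perfect cells can be removed.

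\begin{prop}[Control of Unstable Cells]\label{unstable}
There are $c,\beta_1>0$, depending only on $m,d,a$, such that for all $\beta\ge\beta_1$ and $A\subset\Lambda$,
\[
\PP(\text{every cell of $A$ is unstable})\le e^{-c\beta|A|}.
\]
\end{prop}

\begin{proof}
Let $K\ge10$ be large and $\eta>0$ small, both depending on $m,d,a$. Suppose that the disks $B(p_i,Kr_i)$, $1\le i\le n$, are disjoint. We claim that for large $\beta$,
\begin{equation}\label{disjoint}
\PP(\text{$p_i$ is unstable at scale $r_i$ for every $i$})\le\prod_ie^{-\beta ar_i^2/4}.
\end{equation}

\emph{Choice of the moves.} Let $X$ belong to this event, and let $I_i$ be the set of labels moved in a rearrangement which witnesses the $i$-th instability. Put
\[
\delta_i(y)=\min\big(1,\dist(y,B(p_i,r_i+1)^c)\big).
\]
Keeping all other particles as in $X$, choose new positions $(y_j)_{j\in I_i}$ to minimize $\HH-\sum_{j\in I_i}\log\delta_i(y_j)$. This move lowers $\HH$ by at least $ar_i^2-\sum_j\log\delta_i(y_j)$.

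After the move, no other particle is closer to $y_j$ than $\eta\delta_i(y_j)/2$. Otherwise, average $y_j$ over the circle of radius $\eta\delta_i(y_j)$ around it. One interaction decreases by at least $\log2$, and none increases. The confinement and the penalty increase by at most $C\|\nu_a\|_\infty\eta^2+2\eta$. For small $\eta$, this contradicts minimality.

\emph{Simultaneous moves.} Performing all $n$ moves produces the additional energy $\sum_{i<i'}\langle\mu_i,\mu_{i'}\rangle$, where $\mu_i$ is the change in the measure $X$ under the $i$-th move. By Newton's theorem we may replace $\mu_i$ here by $\tilde\mu_i=\mu_i*\chi_{Kr_i/2}$. Smearing the segments from $x_j$ to $y_j$ shows that $\tilde\mu_i=\dv P_i$, where $P_i$ is supported in $B(p_i,Kr_i)$ and $|P_i|\le C/(K^2r_i)$. By \eqref{thomson}, the additional energy is at most
\[
\frac12\Big\|\sum_i\tilde\mu_i\Big\|^2\le\frac{Cn}{K^2}\le\frac{an}4 .
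\]
Next, replace each $y_j$ by an independent uniform point $y_j'$ of $B(y_j,\eta\delta_i(y_j)/8)$, and call the resulting configuration $X'$. Since $\g$ is superharmonic, this raises the mean energy by at most $Cn\|\nu_a\|_\infty\eta^2\le an/4$.

\emph{Entropy.} Call a particle $y\in B(p_i,r_i+1)$ isolated if no other particle is closer to it than $\eta\delta_i(y)/8$. Each $y_j'$ is isolated in $X'$, and $\delta_i(y_j')$ is within a factor $2$ of $\delta_i(y_j)$. For $\beta\ge4$, Jensen's inequality gives
\[
e^{-\beta\HH(X)}\le e^{-\frac{\beta a}2\sum r_i^2}\int e^{-\beta\HH(X')}\prod_i\prod_{j\in I_i}C\eta^{-2}\delta_i(y_j')^2\,\mathbf 1_{\{y_j'\text{ isolated}\}}\,dy_j' ,
\]
where we have enlarged the range of $y_j'$ to $B(p_i,r_i+1)$. In every configuration, the disks $B(y,\eta\delta_i(y)/16)$ around isolated particles are disjoint. Hence $\sum_{y\text{ isolated}}\delta_i(y)^2\le Cr_i^2/\eta^2$.

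Now sum over the possible sets $I_i$ and integrate over $X$. Each old position $x_j$ with $j\in I_i$ contributes a factor $\pi r_i^2$. The probability in \eqref{disjoint} is thus at most $\prod_i(Cr_i^4/\eta^4)^me^{-\beta ar_i^2/2}$. This proves the claim.

\emph{Covering.} Suppose that each $p\in A$ is unstable at some scale $r_p$. Vitali's lemma gives $A'\subset A$ such that the disks $B(p,Kr_p)$, $p\in A'$, are disjoint and their triples cover $A$. Then $\sum_{A'}r_p^2\ge|A|/(7K)^2$. Summing \eqref{disjoint} over $A'$ and over the scales gives the bound
\[
\exp\Big(-\frac{\beta a|A|}{8(7K)^2}\Big)\Big(1+\sum_{r\ge1}e^{-\beta ar^2/8}\Big)^{|A|},
\]
which has the required form for large $\beta$.
\end{proof}

Write $\bar U=U*\chi_3$ and $\bar w=\g-\g*\chi_3$. The function $\bar w$ is positive on $B(0,3)$ and vanishes elsewhere. The next lemma classifies the configurations that can be seen from a stable cell in the limit $a\to0$, $L\to\infty$.

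\begin{lem}[At Most One Charged Cell]\label{classify}
Let the angles $\theta_p\in\{0,\pi/(2m)\}$ be arbitrary. Let $\cc=\sum_{z\in S}\cc_z\delta_z$, where $\cc_z=\frac12$ \textup{(}$z$ is occupied\textup{)} or $\cc_z=-\frac12$ \textup{(}$z$ is empty\textup{)}. Let $-\Delta U=2\pi\cc$ on $\R^2$, and set $U^*(z)=\lim_{y\to z}(U(y)-\cc_z\g(y-z))$. Assume that
\begin{equation}\label{growth}
|\bar U(y)-\bar U(y')|\le\log(2+|y-y'|)+C_0\ell\qquad\text{for all }y,y'.
\end{equation}
Assume also that
\begin{equation}\label{minimal}
\sum_z\mu_zU^*(z)+\frac12\sum_{z\ne z'}\mu_z\mu_{z'}\g(z-z')\ge0
\end{equation}
whenever $\mu$ equals $-1$ on $n\le m$ occupied sites, $1$ on $n$ empty sites, and $0$ elsewhere.

If $d$ is small in terms of $m$ and $C_0$, then occupied and empty sites alternate in every cell, with at most one exception. Moreover $U-\sum_p\g*\cc^p$ is constant, where $\cc^p=\cc|_{Q_p}$.
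\end{lem}

\begin{proof}
Constants in this proof depend on $m$ and $C_0$. Let $q_p=\cc(Q_p)\in\Z$ and $\phi_p=U-\g*\cc^p$. We have $U=\bar U+\bar w*\cc$, so by \eqref{growth} the harmonic function $\phi_p$ has oscillation at most $C\ell$ on $B(p,1/2)$. Its oscillation on $B(p,2d)$ is therefore at most $Cd\ell$.

\emph{Step 1: neutral cells alternate.} If $q_p=0$, the internal energy $\frac12\sum_{z\ne z'\in Q_p}\cc_z\cc_{z'}\g(z-z')$ equals a constant plus the logarithmic energy of the $m$ occupied sites. The energy of $m$ points on a circle is minimized only by regular polygons. So every other pattern exceeds the two alternating ones by a positive amount independent of $d$. For small $d$ this gap is larger than $Cd\ell$, and \eqref{minimal} forces the cell to alternate.

By \eqref{multipole}, the series $G_0=\sum_{q_p=0}\g*\cc^p$ converges, and $|G_0|\le C$ outside the disks $B(p,2d)$, $p\in\Z^2$.

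\emph{Step 2: a positive harmonic function.} Suppose that $q_p\ge1$, and let $z$ be an occupied site of $p$. By \eqref{minimal} with $n=1$,
\[
U^*(z')+\log|z'-z|\ge U^*(z)\qquad\text{for every empty site }z'.
\]
Remove from the plane the disks of radius $\rho$ around $z$ and around all empty sites. On their boundaries,
\[
U+\log|\cdot-z|\ge U^*(z)-\tfrac12\ell-C .
\]
In the remaining domain the left side is superharmonic, and it is bounded below by \eqref{growth}. Adding a small multiple of $\log|\cdot-z|$, applying the minimum principle, and letting the multiple tend to zero extends the inequality to the whole domain.

We also have $U^*(z)=\phi_p(p)+(q_p-\frac12)\ell+O(1)$. Hence, for a suitable $C_1$,
\begin{equation}\label{Gpos}
G:=U-G_0+\log|\cdot-p|-\phi_p(p)+C_1\ge(q_p-1)\ell
\end{equation}
outside the disks $B(p',2d)$, $p'\in\Z^2$. The function $G$ is harmonic in the disks of neutral cells, so \eqref{Gpos} holds there too.

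The mean of $G$ on $\partial B(p,1/3)$ is at most a constant $C_2$. For small $d$ this forces $q_p=1$. The hypotheses are invariant under $(\cc,U)\mapsto(-\cc,-U)$, so every nonzero $q_p$ equals $\pm1$.

\emph{Step 3: there are no two charged cells.} Otherwise, choose charged cells $p,p'$ at the least possible distance $r\ge1$. We may assume that $q_p=1$. The function $G$ is nonnegative and harmonic outside the disks $B(p'',2d)$ of charged cells. It has no flux around $p$, so its mean on $\partial B(p,r/3)$ is at most $C_2$. Fix $\Gamma\ge4$ with $\log(\Gamma/2)\ge C_2+1$.

The charged cells are $r$-separated. Harnack's inequality therefore gives $G\le C(\Gamma)$ on $\partial B(p'',r/3)$ for each charged $p''\in B(p,\Gamma r)$. For $p''\ne p$, the mean of $G$ on $\partial B(p'',2d)$ is then at most $C(\Gamma)+q_{p''}\log(r/6d)$. This mean is nonnegative, so $q_{p''}=1$ if $d$ is small.

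There are at most $C\Gamma^2$ such cells. We can thus choose $t\in[\Gamma r/2,\Gamma r-1]$ so that $\partial B(p,t)$ avoids their disks. By Jensen's formula, the mean of $G$ on this circle is at most
\[
C_2-\sum_{\substack{p''\text{ charged}\\0<|p''-p|<t}}\Big(\log\frac t{|p''-p|}-Cd\Big)\le C_2-\log\frac\Gamma2+C\Gamma^2d .
\]
This is negative for small $d$, which is a contradiction.

Finally, $U-\sum_p\g*\cc^p$ is harmonic on $\R^2$ with at most logarithmic growth, and so it is constant.
\end{proof}

\begin{prop}[Control of Imperfect Cells]\label{imperfect}
Let $d$ be small in terms of $m$. For every $\epsilon>0$ there is $n_0\ge1$ with the following property. For every $R$ there are $a\in(0,\rho)$ and $L_0$ such that, if $L\ge L_0$, $X\in\G$ and $p\in\Lambda$ is stable, then $B(p,2R)$ contains at most $n_0$ imperfect cells of $\Lambda$.
\end{prop}

\begin{proof}
Translate so that $p=0$, and assume that $a$ is small and $L$ is large. We have
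\[
U=\bar U+\bar w*(X-\nu),\qquad\Delta\bar U=2\pi\chi_3*(\nu-X),\qquad|\bar U|\le C\sqrt L .
\]
Let $D=\frac{1-a}2(\g*\chi_a)(0)$ be the depth of the well at a site, so that $D\to\infty$ as $a\to0$. Fix $b>0$ such that $\chi_3\ge10b$ on $B(0,2)$.

We use two facts about a smooth function $F\ge0$ with $F(y)=0$. If $\Delta F\le A$ on $B(y,30)$, then $\int_{B(y,20)}|\Delta F|\le CA$, by Green's formula. If $|\Delta F|\le A$ on $B(y,10)$, then $F\le CA$ on $B(y,5)$, by Harnack's inequality.

\emph{Step 1: an empty site of low potential.} Let $|y_0|\le L/2$, and let $y_*$ minimize $\bar U+b|\cdot-y_0|^2$. Then $|y_*-y_0|\le CL^{1/4}$. The two facts show that $X(B(y_*,17))\le C$ and that
\[
\bar U+b|\cdot-y_0|^2\le\bar U(y_0)+C\qquad\text{on }B(y_*,5).
\]
Put $\Sigma=\sum_{z\in S}\chi_3(y_*-z)$, so that $\Sigma\ge20bm$. Since $\Delta\bar U(y_*)\ge-4b$, we have $\chi_3*X(y_*)\le\frac12\Sigma+Ca+b$. If every site in $B(y_*,3)$ had a particle within distance $\rho$, we would have $\chi_3*X(y_*)\ge\Sigma-C\rho$. These bounds are incompatible, so some site $z\in B(y_*,3)$ has no such particle.

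At this site, $\bar w*X(z)\le C\ell$ and $\bar w*\nu(z)\ge D-C$. Thus
\begin{equation}\label{target}
U(z)\le\bar U(y_0)-b|z-y_0|^2-D+C\ell .
\end{equation}

\emph{Step 2: consequences of stability.} For a particle $x$ with $|x|\le L/2$, set
\[
E(x)=\sum_{x'\ne x}\bar w(x-x')+\Big(D-\frac12\log\frac1{\dist(x,S)}\Big)_+ ,
\]
where the sum is over the other particles. Treating the site nearest to $x$ separately gives
\[
\bar w*\nu(x)\le\min\Big(D,\frac12\log\frac1{\dist(x,S)}\Big)+C\ell .
\]
Hence $U_x(x)\ge\bar U(x)+E(x)-D-C\ell$. Moving $x$ to $z$ changes $\HH$ by $U(z)+\log|z-x|-U_x(x)$. Stability and \eqref{target} therefore give
\begin{equation}\label{particle}
\bar U(x)+E(x)\le\bar U(y_0)+\log(2+|x-y_0|)+C\ell+Ca(|x|^2+|y_0|^2).
\end{equation}
Here the term $-b|z-y_0|^2$ has absorbed all dependence on $z$. Taking $y_0=x$, we obtain
\begin{equation}\label{excess}
E(x)\le C\ell+Ca|x|^2 .
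\end{equation}
In particular, $X(B(y,1))$ and $|\Delta\bar U(y)|$ are at most $C\ell+Ca|y|^2$ for $|y|\le L/3$.

Next let $|y_1|\le L/4$, and let $y^*$ maximize $\bar U-b|\cdot-y_1|^2$. Since $\Delta\bar U(y^*)\le4b$ and $\chi_3*\nu(y^*)\ge10bm$, there is a particle $x\in B(y^*,3)$. The second fact gives
\[
\bar U(y_1)+b|x-y_1|^2\le\bar U(x)+C\ell+Ca|x|^2 .
\]
Combining this with \eqref{particle}, we find for $|y_0|,|y_1|\le L/4$ that
\begin{equation}\label{osc}
|\bar U(y_1)-\bar U(y_0)|\le\log(2+|y_1-y_0|)+C_0\ell+Ca(|y_0|^2+|y_1|^2),
\end{equation}
where $C_0$ depends only on $m$. We take $d$ small enough for Lemma \ref{classify} with this $C_0$.

\emph{Step 3: compactness.} Consider any sequence of such configurations with $a\to0$ and $L\to\infty$. Pass to a subsequence along which each $\theta_p$ is eventually constant. By \eqref{excess}, the particles in any bounded region stay separated, and their distance to $S$ tends to zero. Along a further subsequence, $X-\nu$ therefore converges vaguely to a measure $\cc$ as in Lemma \ref{classify}. By \eqref{osc}, we may also assume that $U-\bar U(0)$ converges in $L^1_{\mathrm{loc}}$. The limit $U_\infty$ solves $-\Delta U_\infty=2\pi\cc$ and satisfies \eqref{growth}.

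Near a site, the convergence is uniform once the potentials of its well and of its particle, if any, are removed. Also $\g*\chi_a$ is maximal at $0$. So for an empty site $z'$, and for a particle $x$ tending to an occupied site $z$,
\[
U(z')-\bar U(0)=U_\infty^*(z')-D+o(1),\qquad U_x(x)-\bar U(0)\ge U_\infty^*(z)-D+o(1).
\]
Moving $n\le m$ particles to empty sites thus changes $\HH$ by at most the left side of \eqref{minimal}, plus $o(1)$. By stability the change is at least $-o(1)$. Hence $U_\infty$ satisfies \eqref{minimal}, and Lemma \ref{classify} applies.

Let $p_0$ be the exceptional cell of that lemma, with $\cc^{p_0}$ read as $0$ if there is none. Each $\sigma_p$ is eventually constant, and the series for $\nabla\g*s$ has uniformly small tails by \eqref{multipole}. It follows that
\[
f\to\chi_\rho*\cc^{p_0},\qquad\nabla u\to\nabla\g*\chi_\rho*\cc^{p_0}
\]
locally uniformly. The second limit is $O(|y-p_0|^{-1})$ away from $Q_{p_0}$. So each fixed cell at distance more than $10+C/\epsilon$ from $p_0$ is eventually perfect, whenever it lies in $\Lambda$.

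Let $n_0$ be the number of lattice points within that distance of a given lattice point. If the proposition failed for this $n_0$ and some $R$, there would be counterexamples with $a\to0$ and $L\to\infty$, contrary to what we have just shown.
\end{proof}

For $I\subset\Lambda$, let $\partial I$ be the set of nearest neighbor edges with an inner end in $I$ and an outer end outside $I$. We define a bijection $T$ of the plane which depends only on $I$. Let $\e=(1,0)$. In each maximal horizontal run of cells of $I$, translate every cell but the last by $\e$, and translate the last cell onto the first. If the run has odd length, then also rotate the central disk of radius $1/4$ of this wrapped cell by $\pi/m$. Outside $I$, let $T$ be the identity.

The map $T$ preserves Lebesgue measure and $\nu$. It reverses the spin carried by the contents of each cell of $I$.

\begin{prop}[Control of the Shift]\label{shift}
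Let $\epsilon$ be small in terms of $m$ and $d$. Suppose that all inner ends of $\partial I$ are perfect and have the same spin. Let $n_=$ and $n_{\ne}$ count the edges of $\partial I$ whose outer end lies in $\Lambda$ and has, respectively, this spin and the opposite spin. Then
\[
\HH(TX)-\HH(X)\le-2J(n_{\ne}-n_=)+\frac J8|\partial I| .
\]
\end{prop}

\begin{proof}
Constants in this proof depend on $m$ and $d$, but not on $a$. Primes refer to the configuration $TX$. Let $A_k$ be the union of the cells within $\ell^\infty$ distance $k$ of an inner end of $\partial I$.

A particle in $A_5$ lies within $2d$ of the center of its cell, and is more than $2\rho$ away from every other particle. Near every other particle, $T$ is a translation. So in \eqref{smear} with $r=\rho$ only the first term changes, and $s'=s\circ T^{-1}$, $f'=f\circ T^{-1}$. Therefore
\[
\HH(TX)-\HH(X)=\tfrac12\|s'+f'\|^2-\tfrac12\|s+f\|^2 .
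\]

\emph{Step 1: terms involving $f$.} Let $\Phi(x)=x-(\mathbf 1_I*\chi_{1/2})(x)\,\e$. This map is smooth with bounded derivative, and it equals $T^{-1}$ outside $A_1$. It need not be injective. The Piola identity gives
\[
\dv\big(\operatorname{adj}(D\Phi)\,(\nabla u)\circ\Phi\big)=-2\pi\tilde f,\qquad\tilde f=(f\circ\Phi)\,\partial_1\Phi_1 .
\]
Decompose $f=\sum_pf\mathbf 1_{Q_p}$. A cell outside $A_2$ makes the same contribution to $\tilde f$ and to $f'$.

For a cell in $A_2$ we have $|f|\le\epsilon$ and $\int_{Q_p}f=0$. Its contribution to $f'$ is supported in one cell, and its contribution to $\tilde f$ is supported in $Q_p\cup Q_{p+\e}$. Both are $O(\epsilon)$. Both have zero integral, the second by substitution in the first coordinate. Integrating in one coordinate and then in the other, we can write each as the divergence of an $O(\epsilon)$ field supported in the same rectangle.

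With $\hat u=u\circ\Phi$, we conclude that
\[
-2\pi f'=\dv(\nabla\hat u+Z),
\]
where $Z$ is supported in $A_3$ and $|Z|+|\nabla\hat u|\le C\epsilon$ on $A_3$. Outside $A_3$ we have $\nabla\hat u=(\nabla u)\circ T^{-1}$. By \eqref{thomson},
\[
\|f'\|^2\le\|f\|^2+C\epsilon^2|\partial I| .
\]
Also $|\nabla\g*s'|\le C$ by \eqref{multipole}, so integration by parts gives
\[
\langle s',f'\rangle=\int s'\hat u+O(\epsilon|\partial I|)=\int su+O(\epsilon|\partial I|).
\]
For the last equality, the terms from cells outside $A_1$ in the first integral match terms of the second under $T$. Each remaining term of either integral is $O(\epsilon)$, because $\omega_p$ has zero integral and the relevant gradient is $O(\epsilon)$.

For small $\epsilon$, the terms involving $f$ thus increase the energy by at most $J|\partial I|/16$.

\emph{Step 2: distant spins.} In $\frac12\|s\|^2$, the sum of the diagonal terms is unchanged. So is the total from pairs outside $I$, and the total from pairs of cells which are both translated by $\e$. Every other pair either is separated by $\partial I$ or contains a wrapped cell. For each displacement $v$ there are at most $(1+|v_1|+|v_2|)|\partial I|$ such pairs, both before and after the shift. By \eqref{mlarge} and \eqref{coupling}, the pairs with $|v|>1$ change the energy by at most $J|\partial I|/16$.

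\emph{Step 3: neighboring spins.} The remaining energy is $-J\sum\tau_p\tau_{p'}$, summed over nearest neighbor pairs in $\Lambda$. Say that the inner ends have spin $-1$. Let $t=\tau$ on $I$ and $t=-1$ elsewhere, and put $t'=-t(\cdot-\e)$. Then $t'=\tau'$ on $I$ and $t'=1$ elsewhere.

The sum of $1-t_pt_{p'}$ over all edges of $\Z^2$ is the same for $t$ and for $t'$. So the energy of the edges inside $I$ changes by $-J\sum_{(p,p')\in\partial I}(1-\tau_p')$, where $p$ is the inner end. Including the edges of $\partial I$ themselves, the total change is
\[
-J\sum_{(p,p')\in\partial I}\Big[(1-\tau'_p)+(1+\tau_p')\,\tau_{p'}\mathbf 1_{p'\in\Lambda}\Big].
\]
The bracket is nonnegative if $p'\notin\Lambda$. If $p'\in\Lambda$, it equals $2$ when $\tau_{p'}=1$, and it is at least $-2$ when $\tau_{p'}=-1$. The change is therefore at most $-2J(n_{\ne}-n_=)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{order}]
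Fix $d$ as in Proposition \ref{imperfect}, then $\epsilon$ as in Proposition \ref{shift}, and then $n_0$. Put $l_0=256n_0$, and choose an integer $R\ge l_0$ with $4(2l_0+1)^2n_0/R^2\le1/40$. Take $a$ and $L_0\ge R$ from Proposition \ref{imperfect}.

Call a set $I\subset\Lambda$ a \emph{contour} of $X$ if the following hold:
\begin{enumerate}
\item[(a)] $I$ and $\Z^2\setminus I$ are connected, so that $\partial I$ is dual to a circuit;
\item[(b)] all inner ends of $\partial I$ are perfect and have the same spin, and every outer end in $\Lambda$ with this spin is imperfect;
\item[(c)] at least a quarter of the edges of $\partial I$ have their outer end in $\Lambda$.
\end{enumerate}
Call $p\in\Lambda$ \emph{bad} if it is imperfect or belongs to a contour.

\emph{Step 1: all cells that are not bad have the same spin.} For a perfect cell $p$, let $C(p)$ be its connected component among the perfect cells of spin $\tau_p$. Let $I(p)$ be the union of $C(p)$ and the finite components of its complement. Then $I(p)$ satisfies (a) and (b).

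Take perfect cells $p,p'$ with opposite spins. If $C(p)$ lies in a finite component of the complement of $C(p')$, then every outer end of $\partial I(p)$ lies in $\Lambda$, so $p$ is bad. The same applies with $p$ and $p'$ exchanged. Otherwise $I(p)$ and $I(p')$ are disjoint, and one of them, say $I$, has at most $L^2/2$ cells. We check (c) for this set.

Let $k_1$ and $k_2$ count the rows and the columns of $\Lambda$ contained in $I$. Both are at most $L/2$. Let $n$ count the edges of $\partial I$ with outer end in $\Lambda$. Any other edge of $\partial I$ ends a run which is either a full row or column, or has its other end among these $n$ edges. Thus $|\partial I|\le2n+2k_1+2k_2$.

If $k_1>0$, each of the at least $L/2$ columns not contained in $I$ supplies a vertical edge counted by $n$. So there are at least $k_1$ such vertical edges, and likewise at least $k_2$ horizontal ones. Hence $k_1+k_2\le n$ and $|\partial I|\le4n$. In every case, $p$ or $p'$ is bad.

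\emph{Step 2: few cells are bad.} Fix $I$ satisfying (a) and (c). First suppose that $I$ is a contour with $n_=\le|\partial I|/16$. Then $n_{\ne}-n_=\ge|\partial I|/8$, so $T$ lowers $\HH$ by at least $J|\partial I|/8$. Since $T$ depends only on $I$ and preserves Lebesgue measure, this event has probability at most $e^{-\beta J|\partial I|/8}$.

Now suppose that $X\in\G$ and that $I$ is a contour with $n_=>|\partial I|/16$. Then at least $|\partial I|/64$ distinct outer ends are imperfect. If $|\partial I|<l_0$, every cell of $I$ is within distance $l_0$ of an imperfect cell.

If $|\partial I|\ge l_0$, cut the circuit into at most $1+|\partial I|/R$ arcs of at most $R$ edges. By Proposition \ref{imperfect}, the number of outer ends which are both stable and imperfect is at most $n_0(1+|\partial I|/R)\le|\partial I|/128$. So at least $|\partial I|/128$ outer ends are unstable. By Proposition \ref{unstable}, this has probability at most $2^{|\partial I|}e^{-c\beta|\partial I|/128}$.

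To count imperfect cells, split $\Lambda$ into at most $4L^2/R^2$ rectangles with sides at most $R$. On $\G$, a rectangle whose lower left cell is stable contains at most $n_0$ imperfect cells. Also, at most $l3^l$ circuits of length $l$ surround a given cell. The number $\mathcal B$ of bad cells therefore satisfies
\[
\frac{\E[\mathcal B\,\mathbf 1_{\G}]}{L^2}\le4(2l_0+1)^2\Big(\frac{n_0}{R^2}+e^{-c\beta}\Big)+\sum_{l\ge4}l3^l\Big(e^{-\beta Jl/8}+2^le^{-c\beta l/128}\Big).
\]
This is at most $1/20$ for all $\beta\ge\beta_0$, if $\beta_0$ is large. Hence $\PP(\G\cap\{\mathcal B>L^2/5\})\le1/4$.

\emph{Step 3: conclusion.} Test $X-\nu=-\Delta U/2\pi$ against a smooth majorant of the indicator of the cells of $\Lambda$, with a transition layer of width one. On $\G$, this shows that these cells contain at most $mL^2+CL^{3/2}$ particles. A cell which is not bad contains exactly $m$ particles and contributes $m\tau_p$ to $\sum_iW(x_i)$. The bad cells thus contain at most $m\mathcal B+CL^{3/2}$ particles. By Step 1,
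\[
\Big|\sum_iW(x_i)\Big|\ge m(L^2-2\mathcal B)-CL^{3/2}.
\]
After increasing $L_0$, this is at least $mL^2/2$ whenever $\mathcal B\le L^2/5$.
\end{proof}

\end{document}
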